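# TWO-SIDED ERROR BOUNDS AND THE EXACT EXCITATION CONDITION FOR LMS-LIKE TRACKING

Claude

*Autonomous unpublished manuscript*

**Abstract**

The LMS-like algorithm with bounded gains and $\mu_n\|\varphi_n\|^2\le1$ is studied for the model $y_n=\varphi_n^\tau\theta_n+v_n$. Without any excitation or mixing assumption, the $\alpha$-th moment of the error caused by the disturbances is bounded through their distributions and that of the time needed to halve an error. The constant depends only on $\alpha$. For $\alpha\ge1$ the bound is attained, up to such a constant, for every stationary process of gains and regressors.

Disturbances with bounded $\alpha$-th moments always give bounded error moments of all orders $\beta<\alpha$ if and only if the probability of poor excitation in a window decays faster than every power of its length. If this condition fails and $1/\mu_n$ has bounded moments of all orders, no estimator has that property. Under conditional richness, the case $\beta=\alpha$ is settled with optimal logarithmic factors for stochastically dominated disturbances, and the known time-average bound is extended to all $\beta<\alpha$.

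## § 1. Introduction

An algorithm that follows a drifting parameter must forget old errors as fast as new ones arise. For LMS the forgetting is done by a product of random matrices, and the usual route to a tracking bound is to show that this product decays exponentially. Early results relied on $M$-dependence or stationarity of the regressors (Eweda and Macchi, 1985; Macchi, 1986). Conditions that also admit feedback were introduced by Guo (1990). This route does not tell us how much excitation is really needed, or how large the error can be for a given regressor process.

We study these two questions for the system
$$y_n=\varphi_n^\tau\theta_n+v_n,\qquad w_n=\theta_n-\theta_{n-1},\qquad \varphi_n,\theta_n\in\mathbb R^r, \tag{1.1}$$
with $w_0=0$, and the algorithm
$$\hat\theta_{n+1}=\hat\theta_n+\mu_n\varphi_n(y_n-\varphi_n^\tau\hat\theta_n),\qquad 0\le\mu_n\le1,\quad \mu_n\|\varphi_n\|^2\le1. \tag{1.2}$$
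The gains $\mu_n$ may be random. Any other constant bound on them is reduced to $1$ by rescaling (1.1). We call $v$ and $w$ the disturbances, and put $\tilde\theta_n=\theta_n-\hat\theta_n$,
$$\sigma_\alpha=\sup_nE(|v_n|^\alpha+\|w_n\|^\alpha),\qquad s_\alpha=\limsup_{N\to\infty}\frac1N\sum_{n\le N}(|v_n|^\alpha+\|w_n\|^\alpha).$$

Under their conditional richness condition, (2.6)–(2.7) below, Chen, Guo and Zhang (1991) proved that
$$\limsup_{n\to\infty}E\|\tilde\theta_n\|^\beta\le C\sigma_\alpha^{\beta/\alpha} \tag{1.3}$$
for $0<\beta<\alpha$. They also proved that
$$\limsup_{N\to\infty}\frac1N\sum_{n\le N}\|\tilde\theta_n\|^\beta\le Cs_\alpha^{\beta/\alpha}\quad\text{a.s.} \tag{1.4}$$
when the exponent $\delta$ in that condition exceeds $2\beta/(\alpha-\beta)$.

Here these bounds are replaced by two-sided estimates whose constants depend neither on the regressors nor on the dimension. For $1\le\beta<\alpha$ they determine, within constant factors, the best constant in (1.3) for each stationary process of gains and regressors (Theorem 1). They do the same for the finite-horizon form of (1.4) on each sample path (Theorem 2). From them we obtain, for arbitrary regressors, a necessary and sufficient condition for (1.3) to hold for all $\beta<\alpha$ (Theorem 3). Under conditional richness we also treat $\beta=\alpha$ and remove the restriction on $\delta$ (Theorem 4).

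The closest later work known to us is Guo (1994). It proves exponential stability under a weaker conditional excitation condition, and shows this condition to be necessary for exponential stability when the regressors are $\phi$-mixing. For $\alpha\ge1$ it bounds $E\|\tilde\theta_n\|^\alpha$ if $E\xi_n^\alpha\log^c(e+\xi_n)$ is bounded for some $c>\alpha$, where $\xi_n$ is the size of the disturbances. The stability criterion of Guo, Ljung and Wang (1997) for unnormalized LMS also assumes weak dependence. Bittanti, Campi and Guo (2000) discuss the necessity of excitation conditions for tracking and find the available theory incomplete. The recent analysis of momentum LMS by Jin, Zheng and Guo (2026) uses uniform conditional excitation, and $2p$ moments of the disturbances for $p$ moments of the error.

In comparison, Theorem 3 needs no dependence assumption in either direction, and it covers regressors for which exponential stability is false. For stochastically dominated disturbances, Theorem 4 lowers the logarithmic power $c>\alpha$ to $\max(1,\alpha/2)$ for the observation noise, and to $1$ for pairwise independent disturbances. These powers are optimal.

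## § 2. Main Results

Let $\psi_n=\mu_n^{1/2}\varphi_n$ and $A_n=\psi_n\psi_n^\tau$. Define $\Phi(m,m)=I$ and $\Phi(n+1,m)=(I-A_n)\Phi(n,m)$. Then $\tilde\theta_n=\Phi(n,0)\tilde\theta_0+x_n$, where
$$x_{n+1}=(I-A_n)x_n+w_{n+1}-\mu_n^{1/2}\psi_nv_n,\qquad x_0=0. \tag{2.1}$$
Throughout, $E\|\tilde\theta_0\|^\alpha<\infty$. Since $0\le A_n\le I$, the norm $\|\Phi(n,m)\|$ cannot increase when the interval $[m,n]$ is enlarged. Define the *halving time* and its tail by
$$T_m=\inf\{t\ge1:\|\Phi(m+t,m)\|\le\tfrac12\},\qquad p(t)=\sup_mP(T_m>t).$$

For a random variable $D\ge0$ let $Q_D(u)=\inf\{x\ge0:P(D>x)\le u\}$. For a random sequence $\xi=\{\xi_n\}$ and $k\ge1$ put
$$\Omega_\xi(u)=\sup_n\int_0^uQ_{\|\xi_n\|}(z)^\alpha\,dz,\qquad H_k(\xi)=\sum_{t\ge0}(t+1)^{k-1}\Omega_\xi(p(t)).$$
Thus $\Omega_\xi(u)$ bounds the part of the $\alpha$-th moment that an event of probability $u$ can carry. Quantile functions are used here in the manner of Rio (1993). Set
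$$\kappa=\max(1,\alpha),\qquad\kappa'=\max(1,\alpha/2).$$

Positive constants written $c_\alpha,C_\alpha$ depend only on $\alpha$, and likewise for $\beta$. In Theorems 1–3 the process $\{\mu_n,\varphi_n\}$ is given. As in (1.3), the disturbances may depend on it in any way, and the probability space may be enlarged to construct them.

**Theorem 1.** (i) For every $\alpha>0$,
$$\sup_nE\|x_n\|^\alpha\le C_\alpha\,[H_\kappa(w)+H_{\kappa'}(v)]. \tag{2.2}$$
If $p(t)\to0$, the same bound holds for $\limsup_nE\|\tilde\theta_n\|^\alpha$.

(ii) Let $\alpha\ge1$ and let $D\ge0$ be any random variable. There is a sequence $w$, with every $\|w_n\|$, $n\ge1$, distributed as $D$, such that for $v\equiv0$
$$\limsup_nE\|x_n\|^\alpha\ge4^{-\alpha}\limsup_n\sum_{t<n}(t+1)^{\alpha-1}\Omega_w\big(P(T_{n-t}>t)\big). \tag{2.3}$$
If $\{A_n\}$ is strictly stationary, the right side equals $4^{-\alpha}H_\kappa(w)$.

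(iii) If $\{A_n\}$ is strictly stationary and $1\le\beta<\alpha$, the best constant in (1.3) lies between $c_\beta\Gamma$ and $C_\beta\Gamma$, where
$$\Gamma=\sum_{t\ge0}(t+1)^{\beta-1}p(t)^{1-\beta/\alpha}\le\infty.$$

**Remark 1.** Let $\{A_n\}$ be strictly stationary and $\alpha\ge1$. Exactly $Q_{T_0}(u)$ integers $t\ge0$ satisfy $p(t)>u$. So, over all disturbances whose norms are stochastically dominated by $D$, the worst value of $\limsup_nE\|x_n\|^\alpha$ is
$$\int_0^1Q_{T_0}(u)^\alpha Q_D(u)^\alpha\,du$$
within factors depending only on $\alpha$.

For time averages, matching bounds need no stationarity. Fix a sample path and a horizon $N$. Put $m_0=0$ and $m_{j+1}=\min(m_j+T_{m_j},N)$ until $N$ is reached, and let $L_j=m_{j+1}-m_j$. Let $\ell_1\ge\dots\ge\ell_N$ be the list in which each $L_j$ is entered $L_j$ times. Let $w_k^*$ and $v_k^*$ be the decreasing rearrangements of $\|w_1\|,\dots,\|w_N\|$ and $|v_0|,\dots,|v_{N-1}|$.

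**Theorem 2.** (i) For every $\alpha>0$,
$$\sum_{n=1}^N\|x_n\|^\alpha\le C_\alpha\sum_{k=1}^N\big[\ell_k^{\kappa}(w_k^*)^\alpha+\ell_k^{\kappa'}(v_k^*)^\alpha\big]. \tag{2.4}$$

(ii) Let $1\le\beta<\alpha$ and $q=\alpha\beta/(\alpha-\beta)$. The least $C$ for which
$$\frac1N\sum_{n=1}^N\|x_n\|^\beta\le C\Big(\frac1N\sum_{n=1}^N(|v_{n-1}|^\alpha+\|w_n\|^\alpha)\Big)^{\beta/\alpha}$$
holds for all disturbances lies between $c_\beta\Lambda$ and $C_\beta\Lambda$, where $\Lambda=(N^{-1}\sum_k\ell_k^q)^{\beta/q}$.

The next condition involves only the Gram matrices of the data:
$$g(t):=\sup_mP\Big\{\lambda_{\min}\Big(\sum_{i=m}^{m+t-1}\mu_i\varphi_i\varphi_i^\tau\Big)<1\Big\}=O(t^{-k})\quad\text{for every }k>0. \tag{2.5}$$

**Theorem 3.** For any process $\{\mu_n,\varphi_n\}$ as in (1.2) and any $\alpha>0$, the following are equivalent.

(a) Condition (2.5) holds.

(b) For each $\beta\in(0,\alpha)$ there is $C<\infty$ such that (1.3) holds for all disturbances.

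If $\sup_nE\mu_n^{-k}<\infty$ for every $k>0$, they are also equivalent to:

(c) There are measurable functions $\bar\theta_n$ of $\{y_i,\varphi_i,\mu_i:i\le n\}$ such that $\limsup_nE\|\theta_n-\bar\theta_n\|^\beta<\infty$ for all $\beta\in(0,\alpha)$, whenever $\sigma_\alpha+E\|\theta_0\|^\alpha<\infty$.

**Remark 2.** The extra assumption holds for a constant positive gain. It also holds for $\mu_n=\mu/(1+\|\varphi_n\|^2)$, $0<\mu\le1$, if $\varphi_n$ has bounded moments of all orders. In these cases (1.2) tracks in the sense of (c) whenever any algorithm does.

Condition (2.5) is strictly weaker than exponential decay of $E\|\Phi(n,m)\|$, and hence than the condition of Guo (1994). Take $r=1$ and $\mu_n=1$. Let $\varphi_n$ be the indicator of a stationary renewal process whose gaps exceed $t$ with probability $e^{-\sqrt t}$. Then $g(t)=E\Phi(t,0)=c\sum_{s\ge t}e^{-\sqrt s}$.

We turn to $\beta=\alpha$. The conditional richness condition asks that $\mu_n,\varphi_n$ be adapted to a filtration $\{\mathscr F_n\}$ and that, for some integer $h\ge1$,
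$$E\Big[\sum_{i=m+1}^{m+h}A_i\,\Big|\,\mathscr F_m\Big]\ge\frac1{\rho_m}I,\qquad m\ge0. \tag{2.6}$$
Here $\rho_m\ge1$ and $\eta_m\ge0$ are adapted sequences satisfying
$$\rho_{m+1}\le a\rho_m+\eta_{m+1},\qquad E\rho_0^{1+\delta}<\infty,\qquad E[\eta_{m+1}^{1+\delta}\mid\mathscr F_m]\le M, \tag{2.7}$$
with constants $a\in(0,1)$, $\delta>0$ and $M<\infty$. This condition, like that of Guo (1994), implies
$$p(t)\le C_0\gamma^t\quad\text{for some }C_0<\infty,\ \gamma\in(0,1). \tag{2.8}$$
Put $[D]_k=\int_0^1Q_D(u)^\alpha\log^k(e/u)\,du$. This is the usual Zygmund functional, finite exactly when $ED^\alpha\log^k(e+D)<\infty$.

**Theorem 4.** (i) Assume (2.8), and let all $\|w_n\|$ and $|v_n|$ be stochastically dominated by $W$ and $V$ respectively. Then
$$\limsup_nE\|\tilde\theta_n\|^\alpha\le C([W]_\kappa+[V]_{\kappa'}).$$

(ii) If moreover each of the sequences $\{\|w_n\|\}$, $\{|v_n|\}$ is pairwise independent, both $\kappa$ and $\kappa'$ may be replaced by $1$.

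(iii) Assume (2.6)–(2.7). With probability one, for all disturbance sequences and all $b>0$,
$$\limsup_N\frac1N\sum_{n\le N}\|\tilde\theta_n\|^\alpha\le Cb^\alpha+C\limsup_N\frac1N\sum_{n\le N}\Big[\|w_n\|^\alpha\log^\kappa\Big(e+\frac{\|w_n\|}b\Big)+|v_n|^\alpha\log^{\kappa'}\Big(e+\frac{|v_n|}b\Big)\Big].$$
Consequently (1.4) holds for all $0<\beta<\alpha$ and every $\delta>0$.

The constants $C$ are nonrandom and do not depend on the disturbances or on $b$.

The following proposition, proved in the Appendix, shows that (i) and (ii) are sharp for every law of the disturbances.

**Proposition 1.** Let $\alpha>0$ and let $D\ge0$ be a random variable. Let $\xi_n$ stand for either $w_{n+1}$ or $-v_n$, the other disturbance being zero. There are scalar systems satisfying (2.6)–(2.7) with absolute constants, and with $\tilde\theta_0=0$, for which respectively:

(i) the $\xi_n$ are i.i.d. copies of $D$, each $\xi_n$ is independent of $\varphi_0,\dots,\varphi_n$, and $\limsup_nE|\tilde\theta_n|^\alpha\ge c_\alpha[D]_1$;

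(ii) every $\xi_n$ is distributed as $D$, and $\limsup_nE|\tilde\theta_n|^\alpha\ge c_\alpha[D]_k$, with $k=\kappa$ for $w$ and $k=\kappa'$ for $v$.

In particular, under conditional richness (1.3) can fail at $\beta=\alpha$, even with a constant parameter and i.i.d. noise.

The proofs rest on four lemmas. For $m\le n$ write
$$Y(n,m)=\sum_{i=m}^{n-1}\|w_{i+1}\|+\Big(\sum_{i=m}^{n-1}v_i^2\Big)^{1/2}.$$

**Lemma 1.** For $m<n$ we have $\|x_n-\Phi(n,m)x_m\|\le Y(n,m)$ and
$$Y(n,m)^\alpha\le2^\alpha\sum_{i=m}^{n-1}\big[(n-m)^{\kappa-1}\|w_{i+1}\|^\alpha+(n-m)^{\kappa'-1}|v_i|^\alpha\big].$$

**Lemma 2.** Let $j\ge1$ be an integer. Let $K\in[1,n]$ be a random integer with $P(K>js)\le jp(s)$ for all integers $s\ge0$. Let $d_1,\dots,d_n$ be the norms of $n$ terms of a sequence $\xi$. Then, for $k\ge1$,
$$E\Big[K^{k-1}\sum_{t\le K}d_t^\alpha\Big]\le4^kj^{k+1}H_k(\xi). \tag{2.9}$$
If (2.8) holds and the $d_t$ are pairwise independent, then
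$$E\Big(\sum_{t\le K}d_t\Big)^\alpha\le Cj^{\alpha+3}H_1(\xi), \tag{2.10}$$
where $C$ depends only on $\alpha,C_0,\gamma$.

**Lemma 3.** For all $m\ge0$ and $h\ge1$,
$$\Phi^\tau(m+h,m)\Phi(m+h,m)\le I-(1+h)^{-2}\sum_{i=m}^{m+h-1}A_i.$$

**Lemma 4.** Conditions (2.6)–(2.7) imply (2.8), and there are constants $\varepsilon>0$ and $M_0<\infty$ such that
$$\limsup_N\frac1N\sum_{m<N}e^{\varepsilon T_m}\le M_0\quad\text{a.s.}$$

The lemmas are proved in Section 4.

## § 3. Proof of Theorems

For $c_j\ge0$ we have $\sum_{j\ge0}2^{-j}c_j\le4\sup_j2^{-j/2}c_j$. Hence
$$\Big(\sum_{j\ge0}2^{-j}c_j\Big)^\alpha\le4^\alpha\sum_{j\ge0}2^{-j\alpha/2}c_j^\alpha. \tag{3.1}$$

**Proof of Theorem 1.** We begin with (i). Fix $n\ge1$. For $j\ge0$ let $K_j$ be the number of $t\in[1,n]$ with $\|\Phi(n,n-t+1)\|>2^{-j}$, and put $k_j=n-K_j$. Then $k_0=n$ and $k_j$ is nonincreasing. For each $j$, either $k_j=0$ or $\|\Phi(n,k_j)\|\le2^{-j}$. Since $x_0=0$, telescoping gives
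$$x_n=\sum_{j\ge1}\Phi(n,k_{j-1})\big[x_{k_{j-1}}-\Phi(k_{j-1},k_j)x_{k_j}\big].$$
By Lemma 1 the $j$-th term has norm at most $2^{1-j}Y(n,k_j)$. So (3.1) yields
$$\|x_n\|^\alpha\le8^\alpha\sum_{j\ge1}2^{-j\alpha/2}Y(n,n-K_j)^\alpha. \tag{3.2}$$

If $K_j>js$, then $\|\Phi(n,n-js)\|>2^{-j}$. One of the $j$ consecutive factors of length $s$ must then have norm above $1/2$. Therefore $P(K_j>js)\le jp(s)$. Lemma 1 and (2.9) give
$$EY(n,n-K_j)^\alpha\le2^\alpha4^\kappa j^{\kappa+1}[H_\kappa(w)+H_{\kappa'}(v)],$$
and summation in (3.2) proves (2.2). The same union bound shows that $\Phi(n,0)\to0$ in probability if $p(t)\to0$. Then $E\|\Phi(n,0)\tilde\theta_0\|^\alpha\to0$ by dominated convergence, which completes (i).

For the lower bounds take $v\equiv0$, and construct $w$ on successive windows $n'<k\le n$. Let $S$ be the number of $t\in[0,n)$ with $\|\Phi(n,n-t)\|>1/2$. Then $S\ge1$, and $\{S>t\}=\{T_{n-t}>t\}$ for $t<n$.

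Choose measurably a unit vector $\zeta$ with $\|\Phi^\tau(n,n-S+1)\zeta\|>1/2$, with its sign such that $\zeta^\tau\Phi(n,n')x_{n'}\ge0$. Then $\|\Phi^\tau(n,n-t)\zeta\|>1/2$ for all $t<S$. Give $w_k$ the direction of $\Phi^\tau(n,k)\zeta$, or a fixed direction if this vector vanishes. Whatever the norms $\|w_k\|$ are,
$$\|x_n\|\ge\zeta^\tau x_n\ge\frac12\sum_{t<\min(S,\,n-n')}\|w_{n-t}\|. \tag{3.3}$$

For (ii), choose window endpoints $0=n_0<n_1<\cdots$ with $n_j\ge2n_{j-1}$, along which the upper limit on the right of (2.3) is attained. For each window, randomizing within the atoms of $S$ gives a uniform variable $U$ on $(0,1)$ with $\{S>t\}=\{U<P(S>t)\}$ a.s. Put $\|w_k\|=Q_D(U)$ throughout the window. This variable has the law of $D$, and (3.3) gives $\|x_n\|\ge SQ_D(U)/4$. Since $S^\alpha\ge\sum_{t<S}(t+1)^{\alpha-1}$,
$$E\|x_n\|^\alpha\ge4^{-\alpha}\sum_{t<n}(t+1)^{\alpha-1}\int_0^{P(S>t)}Q_D(u)^\alpha\,du.$$
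This proves (2.3). In the stationary case $P(T_{n-t}>t)=p(t)$.

For (iii), Hölder's inequality gives $\int_0^uQ_D^\beta\le(ED^\alpha)^{\beta/\alpha}u^{1-\beta/\alpha}$. Apply (i) with $\beta$ in place of $\alpha$. For any regressors with $p(t)\to0$ and any $0<\beta<\alpha$, we get
$$\limsup_nE\|\tilde\theta_n\|^\beta\le C_\beta\sigma_\alpha^{\beta/\alpha}\sum_{t\ge0}(t+1)^{\max(1,\beta)-1}p(t)^{1-\beta/\alpha}. \tag{3.4}$$
This is the upper bound, because $\Gamma<\infty$ forces $p(t)\to0$.

For the lower bound take $\tilde\theta_0=0$, $w_1=0$, and the windows $n'=2^j$, $n=2^{j+1}$. For $0\le l\le j$ and $2^{l-1}<t+1\le2^l$ put
$$\|w_{n-t}\|=p(2^l-1)^{-1/\alpha}\,\mathbf 1\{S\ge2^l\},$$
read as zero if $p(2^l-1)=0$. Then $\sigma_\alpha\le1$. By (3.3) and $\beta\ge1$,
$$E\|x_n\|^\beta\ge4^{-\beta}\sum_{l=0}^j2^{l\beta}p(2^l-1)^{1-\beta/\alpha}.$$
As $p$ is nonincreasing, the limit of the right side is at least $8^{-\beta}\Gamma$. Q.E.D.

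**Proof of Theorem 2.** Put $I_j=[m_j,m_{j+1})$ and $Y_j=Y(m_{j+1},m_j)$. By Lemma 1, $\|x_{m_{j+1}}\|\le\frac12\|x_{m_j}\|+Y_j$ for every block except possibly the last. Hence, for $m_j<n\le m_{j+1}$,
$$\|x_n\|\le\|x_{m_j}\|+Y_j\le2\sum_{i\le j}2^{i-j}Y_i.$$
With $L_j=0$ beyond the last block, (3.1) gives
$$\sum_{n=1}^N\|x_n\|^\alpha\le8^\alpha\sum_{u\ge0}2^{-u\alpha/2}\sum_iL_{i+u}Y_i^\alpha. \tag{3.5}$$

Fix $u$, and let $\ell(k)$ be the length of the block containing $k$. Whenever $L_{i+u}>L_i$, map $I_i$ injectively into $I_{i+u}$. Together these maps form one injection $\pi$. For $k\in I_i$, the weight $L_{i+u}L_i^{\kappa-1}$ is at most $\ell(\pi(k))^\kappa$ if $\pi(k)$ is defined, and at most $\ell(k)^\kappa$ otherwise. Applying the rearrangement inequality to these two sets of indices gives
$$\sum_iL_{i+u}L_i^{\kappa-1}\sum_{k\in I_i}\|w_{k+1}\|^\alpha\le2\sum_k\ell_k^\kappa(w_k^*)^\alpha.$$
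The same holds for $v$ with $\kappa'$. Now (2.4) follows from (3.5) and Lemma 1.

The upper bound in (ii) follows from (2.4) at order $\beta$ and Hölder's inequality, since $\beta/q+\beta/\alpha=1$.

For the lower bound take $v\equiv0$ and treat the blocks in order. Write $m=m_j$, $L=L_j$, $L'=\max(1,L-1)$ and $d=L^{q/\alpha}$. Since $L\le T_m$, we have $\|\Phi(m+L',m+1)\|>1/2$. So there is a unit vector $\zeta$ such that $z_t=\Phi(m+t,m+1)\zeta$ has norm above $1/2$ for $1\le t\le L'$. Put $w_{m+t}=\pm dz_t$ for $1\le t\le L$, with one sign for the whole block. Then
$$x_{m+t}=\Phi(m+t,m)x_m\pm tdz_t.$$
By convexity of $\|\cdot\|^\beta$, one of the two signs gives
$$\sum_{t=1}^L\|x_{m+t}\|^\beta\ge\sum_{t=1}^{L'}(td/2)^\beta\ge c_\beta L^{1+\beta}d^\beta=c_\beta L^{1+q}.$$
Also $\sum_{t=1}^L\|w_{m+t}\|^\alpha\le L^{1+q}$. Summing over the blocks and using $\sum_jL_j^{1+q}=\sum_k\ell_k^q$ proves the lower bound. Q.E.D.

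**Proof of Theorem 3.** Assume (a). Split an interval of length $16s^3$ into $16s^2$ blocks of length $s$, and call a block good if $\sum A_i\ge I$ on it. If at least half are good, Lemma 3 gives, over the whole interval,
$$\|\Phi\|^2\le(1-(1+s)^{-2})^{8s^2}\le e^{-2}<\tfrac14.$$
Markov's inequality for the number of other blocks gives $p(16s^3)\le2g(s)$. So $p$ decays faster than every power, and (3.4) proves (b). Taking (1.2) with $\hat\theta_0=0$ as the estimator shows that (b) implies (c).

Now suppose (a) fails. We construct a parameter excursion in a direction that the data hardly see.

For some $k$ there are arbitrarily large $t$, and corresponding $m$, for which the probability in (2.5) exceeds $t^{-k}$. Put $s=\lfloor\sqrt{t/2}\rfloor$ and $\nu=2k+2$. Split $[m+s^2,m+2s^2)$ into $s$ intervals of length $s$. As $\lambda_{\min}$ is superadditive, one of them, say $J=[m',m'+s)$, satisfies
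$$P\Big\{\lambda_{\min}\Big(\sum_{i\in J}A_i\Big)<\frac1s\Big\}\ge\frac{t^{-k}}s\ge2s^{-\nu}$$
for large $s$. Call this event $B$. On $B$ there is a measurable unit vector $\zeta$ with $|\psi_i^\tau\zeta|\le s^{-1/2}$ for all $i\in J$.

Under the extra assumption on $\mu_n$, remove from $B$ the event $\{\max_{i\in J}\mu_i^{-1}>s^{1/2}\}$. By Markov's inequality its probability is at most $s^{-\nu}$ for large $s$. On what remains, $|\varphi_i^\tau\zeta|\le s^{-1/4}$ for $i\in J$. In either case $P(B)\ge s^{-\nu}$.

Since $m'\ge s^2$, we can select infinitely many disjoint such intervals with $s\to\infty$. On each one put $Z=P(B)^{-1/\alpha}\mathbf 1_B$, so that $EZ^\alpha=1$, and
$$z_i=\min\{i-m',\ m'+s-1-i,\ s^{1/4}\}\,Z\zeta,\qquad i\in J.$$
Put $z_i=0$ at all other times. Then $z$ vanishes at both ends of each $J$, and
$$\|z_{i+1}-z_i\|\le Z,\qquad\|A_iz_i\|\le Z,\qquad i\in J. \tag{3.6}$$
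At a middle point $i$ of $J$, for large $s$,
$$E\|z_i\|^\beta=s^{\beta/4}P(B)^{1-\beta/\alpha}\ge s^{\beta/4-\nu(1-\beta/\alpha)}.$$
Thus $\limsup_iE\|z_i\|^\beta=\infty$ when $\beta<\alpha$ is close enough to $\alpha$.

Take $\tilde\theta_0=0$, $v\equiv0$ and $w_{i+1}=z_{i+1}-(I-A_i)z_i$. Then $\tilde\theta_i=z_i$, while $\sigma_\alpha\le2^\alpha$ by (3.6). Hence (b) fails.

Under the extra assumption we also have $|\varphi_i^\tau z_i|\le Z$ on $J$. Consider the two systems $(\theta_i,v_i)=(0,0)$ and $(\theta_i,v_i)=(z_i,-\varphi_i^\tau z_i)$. Both have $\theta_0=0$, $\sigma_\alpha\le2$ and $y_i\equiv0$. Any estimator returns the same $\bar\theta_i$ for both, and
$$\|z_i\|^\beta\le2^\beta(\|\bar\theta_i\|^\beta+\|z_i-\bar\theta_i\|^\beta).$$
Its error moments are therefore unbounded for one of the two systems, and (c) fails. Q.E.D.

**Proof of Theorem 4.** By (2.8), at most $C\log(e/u)$ integers $t\ge0$ satisfy $p(t)>u$, and they form an initial segment. Interchanging sum and integral gives $H_k(w)\le C[W]_k$ and $H_k(v)\le C[V]_k$. So (i) follows from Theorem 1. For (ii), use $Y(n,m)\le\sum\|w_{i+1}\|+\sum|v_i|$ in (3.2) and apply (2.10) to each sum.

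For (iii), let $\varepsilon$ be as in Lemma 4. Distinguishing whether or not $\log(e+x/b)\ge\varepsilon\ell/(2\alpha)$, we find that for $x\ge0$
$$\ell^kx^\alpha\le(2\alpha/\varepsilon)^kx^\alpha\log^k(e+x/b)+b^\alpha\ell^ke^{\varepsilon\ell/2}.$$
Insert this in (2.4). The terms containing $b^\alpha$ add up to at most
$$2b^\alpha\sum_jL_j^{\kappa+1}e^{\varepsilon L_j/2}\le Cb^\alpha\sum_{m<N}e^{\varepsilon T_m}.$$
Lemma 4 now gives the asserted inequality for $x_n$. On the same event all $T_m$ are finite, so $\Phi(n,0)\to0$ and the inequality holds for $\tilde\theta_n$.

To obtain (1.4), apply it at order $\beta$ and use $x^\beta\log^k(e+x/b)\le C(b^\beta+b^{\beta-\alpha}x^\alpha)$. If $s_\alpha<\infty$, let $b\downarrow s_\alpha^{1/\alpha}$. Q.E.D.

## § 4. Proof of Lemmas

**Proof of Lemma 1.** By linearity we treat $w$ and $v$ separately. The bound for $w$ follows from $\|\Phi\|\le1$. For $v$ we use the energy inequality behind the $H^\infty$ optimality of LMS (Hassibi, Sayed and Kailath, 1996). Let $z_m=0$ and $z_{i+1}=z_i-\psi_i(u_i+e_i)$, where $u_i=\psi_i^\tau z_i$ and $e_i=\mu_i^{1/2}v_i$. Then
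$$\|z_{i+1}\|^2\le\|z_i\|^2-2u_i(u_i+e_i)+(u_i+e_i)^2=\|z_i\|^2+e_i^2-u_i^2. \tag{4.1}$$
Hence $\|z_n\|^2\le\sum_{i=m}^{n-1}v_i^2$. The second assertion follows from $(\sum_{i=1}^Lc_i)^k\le L^{\max(1,k)-1}\sum c_i^k$ for $c_i\ge0$, with $k=\alpha$ and $k=\alpha/2$. Q.E.D.

**Proof of Lemma 2.** The Hardy–Littlewood inequality gives $Ed_t^\alpha\mathbf 1_B\le\Omega_\xi(P(B))$ for any event $B$. Also $\Omega_\xi(ju)\le j\Omega_\xi(u)$, because each $Q_D$ is nonincreasing. The events
$$B_l=\{j(2^l-1)<K\le j(2^{l+1}-1)\},\qquad l\ge0,$$
form a partition, and $P(B_l)\le jp(2^l-1)$. So the left side of (2.9) is at most
$$\sum_{l\ge0}(j2^{l+1})^k\,j\,\Omega_\xi(p(2^l-1)).$$
The terms of $H_k(\xi)$ with $2^{l-1}<t+1\le2^l$ add up to at least $2^{(l-1)k}\Omega_\xi(p(2^l-1))$. This proves (2.9).

For (2.10), let $S=\sum_{t\le K}d_t$ and $R=\sum_{s\ne t}d_sd_t$, with all indices at most $K$. From $S^2\le S\max_td_t+R$ we get $S\le\max_td_t+\sqrt R$. Thus
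$$S^\alpha\le2^\alpha\sum_{t\le K}d_t^\alpha+2^\alpha K^\alpha\sum_{s\ne t}(d_sd_t)^{\alpha/2}.$$
The first sum is covered by (2.9) with $k=1$. By the Schwarz inequality and pairwise independence, $E\mathbf 1_{B_l}(d_sd_t)^{\alpha/2}\le P(B_l)^{1/2}\Omega_\xi(1)$ for $s\ne t$. The second term therefore has expectation at most
$$2^\alpha\Omega_\xi(1)\sum_{l\ge0}(j2^{l+1})^{\alpha+2}\big(jC_0\gamma^{2^l-1}\big)^{1/2}\le Cj^{\alpha+3}\Omega_\xi(1).$$
Finally $\Omega_\xi(1)\le H_1(\xi)$, since $p(0)=1$. Q.E.D.

**Proof of Lemma 3.** This is the pathwise form of Lemma 1 of Chen, Guo and Zhang (1991), and the argument is theirs. For a vector $z$ put $z_i=\Phi(i,m)z$, $u_i=\psi_i^\tau z_i$ and $\Delta=\sum_{i=m}^{m+h-1}u_i^2$. By (4.1) with $e_i=0$, we have $\Delta\le\|z\|^2-\|z_{m+h}\|^2$. Moreover $\|z_i-z\|\le\sum_{k=m}^{i-1}|u_k|\le\sqrt{h\Delta}$. Minkowski's inequality gives
$$\Big(\sum_{i=m}^{m+h-1}(\psi_i^\tau z)^2\Big)^{1/2}\le(1+h)\sqrt\Delta,$$
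which proves the claim. Q.E.D.

**Proof of Lemma 4.** We first adapt the Lyapunov argument of Chen, Guo and Zhang (1991, Lemma 4) to get a conditional bound. Put $c=(1+h)^{-2}$ and $M_1=M^{1/(1+\delta)}$. Choose $b\ge2$ with $2(1-a)cb\ge(hM_1+1)^2$. Then
$$\tfrac12(1-a)\rho+cb/\rho\ge hM_1+1\quad\text{for all }\rho>0.$$

Fix $m$ and a unit vector $z$, and let $z_k=\Phi(k+1,m+1)z$ for $k\ge m$. This vector is $\mathscr F_k$-measurable, and its norm does not increase with $k$. Use Lemma 3, (2.6), and $\rho_{k+h}\le a\rho_k+\sum_{i=1}^h\eta_{k+i}$ to get
$$\begin{aligned}E[(\rho_{k+h}+b)\|z_{k+h}\|^2\mid\mathscr F_k]&\le[(a\rho_k+b)(1-c/\rho_k)+hM_1]\|z_k\|^2\\&\le[\tfrac12(1+a)\rho_k+b-1]\|z_k\|^2\\&\le\gamma_1(\rho_k+b)\|z_k\|^2,\end{aligned}$$
where $\gamma_1=\max\{(1+a)/2,\,1-1/b\}<1$. Iterate, sum over an orthonormal basis of vectors $z$, and apply Markov's inequality. The result is
$$P(T_{m+1}>t\mid\mathscr F_m)\le4r\rho_m\gamma_1^{\lfloor t/h\rfloor}. \tag{4.2}$$
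Since $\sup_mE\rho_m<\infty$ and $T_0\le1+T_1$, this proves (2.8) with $\gamma=\gamma_1^{1/h}$.

Choose $\varepsilon>0$ with $e^\varepsilon\gamma^{1/2}<1$, and put
$$X_{m,t}=\mathbf 1\{T_{m+1}>t\}-P(T_{m+1}>t\mid\mathscr F_m),\qquad R_N=\sum_{t\ge0}e^{\varepsilon t}\sum_{m<N}X_{m,t}.$$
The variable $X_{m,t}$ is $\mathscr F_{m+t}$-measurable and has conditional mean zero given $\mathscr F_m$. So $X_{m,t}$ and $X_{m',t}$ are orthogonal when $|m-m'|>t$. As $EX_{m,t}^2\le p(t)$,
$$(ER_N^2)^{1/2}\le\sum_{t\ge0}e^{\varepsilon t}\big(N(2t+1)p(t)\big)^{1/2}\le C\sqrt N.$$
By the Borel–Cantelli lemma, $R_N/N\to0$ a.s. along $N=2^k$.

The identity $e^{\varepsilon T}=1+(e^\varepsilon-1)\sum_{t\ge0}e^{\varepsilon t}\mathbf 1\{T>t\}$ and (4.2) give
$$\sum_{m<N}e^{\varepsilon T_{m+1}}\le N+C\sum_{m<N}\rho_m+(e^\varepsilon-1)R_N.$$
By (2.7), $(1-a)\sum_{m<N}\rho_m\le\rho_0+\sum_{m=1}^N\eta_m$. Averages of martingale differences with bounded $(1+\delta)$-th moments tend to zero a.s. (Chow, 1965). Hence $\limsup_NN^{-1}\sum_{m=1}^N\eta_m\le M_1$ a.s. This proves the assertion along $N=2^k$. Since the sums increase with $N$, it holds for all $N$ with twice the constant. Q.E.D.

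## § 5. Conclusion

The tracking error of (1.2) is controlled by the halving time and the distributions of the disturbances, with constants free of the dimension. The bounds (1.3) hold for all $\beta<\alpha$ exactly under (2.5), which does not require exponential stability. When $1/\mu_n$ has bounded moments of all orders, no other estimator achieves these bounds under a weaker condition.

The matching lower bounds in Theorems 1 and 2 concern error moments of order at least one, and those in Theorem 1 are shown to match only for stationary $\{A_n\}$. Except in Proposition 1(i), the extremal disturbances may depend on future regressors, as (1.3) permits. Smaller bounds may hold for disturbances that are centred and independent of the whole regressor process.

## Appendix

**Proof of Proposition 1.** Take $\mu_n=1$, $0<\varphi_n\le1$ and $\xi_n\ge0$. The error obeys $x_{n+1}=(1-\varphi_n^2)x_n+\xi_n$ in the case of $w$, and $x_{n+1}=(1-\varphi_n^2)x_n+\varphi_n\xi_n$ in the case of $v$. All terms are nonnegative.

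(i) In this example a large disturbance suppresses the excitation for a while. Let $U_0,U_1,\dots$ be i.i.d. uniform on $(0,1)$, with their natural filtration. Put $\rho_{-1}=1$ and
$$\rho_m=\max(\rho_{m-1}/2,\,U_m^{-1/2}),\qquad\varphi_m=\rho_{m-1}^{-1/2},\qquad\xi_m=Q_D(U_m).$$
Then (2.6)–(2.7) hold with $h=1$, $a=\delta=1/2$, $\eta_m=U_m^{-1/2}$ and $M=4$.

Fix $n$. For $0\le k<n$ put $m=n-1-k$, and let $B_k$ be the intersection of the three independent events
$$\{\rho_{m-1}\le4\},\qquad\{U_m\le4^{-k-1}\},\qquad\{U_{n-1-j}>4^{-j-1}\text{ for }0\le j<k\}.$$
The $B_k$ are disjoint. By the union bound, the first event has probability at least $11/12$ and the third at least $2/3$.

On $B_k$ we have $\varphi_m\ge1/2$, and $\varphi_{m+1+j}^2\le2^{j-k-1}$ for $0\le j<k$. Hence $\Phi(n,m+1)\ge1/2$ and $x_n\ge\xi_m/4$. Therefore
$$Ex_n^\alpha\ge\tfrac12\,4^{-\alpha}\sum_{k<n}\int_0^{4^{-k-1}}Q_D^\alpha\ge\tfrac18\,4^{-\alpha}\sum_{k<n}\int_0^{4^{-k}}Q_D^\alpha.$$
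At least $c\log(e/u)$ integers $k\ge0$ satisfy $4^{-k}>u$, for an absolute $c>0$. Letting $n\to\infty$ proves (i).

(ii) When the required exponent is $1$, use (i). Otherwise let $R_0=1$, and let $R_n$ equal $1$ or $R_{n-1}+1$ according to independent fair coin tosses. Put $\varphi_n=R_n^{-1/2}$. Then (2.6)–(2.7) hold for the coin filtration with $h=1$ and $\rho_m\equiv2$. Also $P(R_n>t)=2^{-t}$ for $0\le t\le n$.

Let $\xi_0$ be a copy of $D$. For $n=2^{j+1}-1$ take a uniform variable $U$ with $\{R_n>t\}=\{U<2^{-t}\}$ a.s. for $t\le n$. Put $\xi_i=Q_D(U)$ for $2^j\le i\le n$.

On $\{R_n\le2^j\}$ the last run $1,2,\dots,R_n$ lies inside this window. Along that run,
$$R_ix_{i+1}=(R_i-1)x_i+R_i^\omega Q_D(U),$$
where $\omega=1$ for $w$ and $\omega=1/2$ for $v$. Summing gives $x_{n+1}\ge\frac12R_n^\omega Q_D(U)$. On the same event $R_n\ge c\log(e/U)$. Consequently
$$Ex_{n+1}^\alpha\ge c_\alpha\int_{2^{-2^j}}^1Q_D(u)^\alpha\log^{\omega\alpha}(e/u)\,du.$$
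Letting $j\to\infty$ completes the proof. Q.E.D.
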